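\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\X{{\mathcal X}}
\def\H{{\mathcal H}}
\def\W{{\mathcal W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Coin}{\mathrm{Coin}}

\title{\textbf{Online Agnostic Boosting via a Hybrid Argument}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brukhim, Chen, Hazan and Moran showed that $N$ weak agnostic online learners with advantage $\gamma$ and regret $R_{\W}(T)$ can be combined into one learner with regret $R_{\W}(T)/\gamma+O(T/(\gamma\sqrt N))$. Their proof is a reduction to online convex optimization.

We give a short proof that involves no optimization. We start from a majority vote of $N$ biased coins, and replace the coins one at a time by the weak learners. Each learner is trained on labels that reflect how much its own replacement matters. The analysis is one telescoping identity and the variance of a sum of coins, and it gives the explicit bound $R_{\W}(T)/\gamma+T/(2\gamma\sqrt N)$.
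\end{abstract}

\section{Introduction}

Boosting turns learning rules that are slightly better than guessing into accurate ones \cite{schapire90,freund95}. In online prediction it was first analyzed in the realizable setting \cite{chen12,bkl15}. Brukhim, Chen, Hazan and Moran \cite{bchm20} then treated the agnostic setting. There the input sequence is arbitrary, a weak learner secures a $\gamma$ fraction of the gain of the best expert, and the booster is asked to secure nearly all of it. In this note we give a simpler proof of their main theorem.

\paragraph{Why Another Proof?}
The proofs known to us run an optimization method across the $N$ weak learners in every round, and obtain the term $1/(\gamma\sqrt N)$ from the convergence analysis of that method. Our proof needs no auxiliary optimizer, step size, smoothing parameter or comparator. It also identifies the error term: $1/(\gamma\sqrt N)$ bounds the relative standard deviation of a sum of $N$ random signs with mean $\gamma$.

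\subsection{Main Results}

\paragraph{The Weak Learning Assumption.}
We use the model of \cite{bchm20}. In round $t=1,\ldots,T$, an adversary fixes an example $(x_t,y_t)\in\X\times\{\pm1\}$. Its choice may be random and may depend on the earlier rounds. The learner is shown $x_t$, predicts $\hat y_t\in\{\pm1\}$, is shown $y_t$, and gains $\hat y_ty_t$. We write $\W(x_t)$ for the prediction of a learner $\W$ in round $t$.

\begin{definition}[Agnostic Weak Online Learning \cite{bchm20}]\label{def:awol}
Let $\H\subseteq\{\pm1\}^{\X}$ and $\gamma>0$. An online learner $\W$ is a $(\gamma,T)$-\textbf{AWOL} for $\H$ with regret $R_{\W}(T)$ if, for every adaptive adversary and every $h\in\H$,
\[
\E\Big[\sum_{t=1}^T\W(x_t)y_t\Big]\ \ge\ \gamma\,\E\Big[\sum_{t=1}^T h(x_t)y_t\Big]-R_{\W}(T).
\]
\end{definition}

The following is the main theorem of \cite{bchm20}, with an explicit constant.

\begin{theorem}[Agnostic Online Boosting]\label{thm:main}
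Let $\W_1,\ldots,\W_N$ be $(\gamma,T)$-\textbf{AWOL}s for $\H$ with regret $R_{\W}(T)$. There is an online learner with oracle access to them such that, for every adaptive adversary and every $h\in\H$,
\[
\E\Big[\sum_{t=1}^T h(x_t)y_t-\sum_{t=1}^T\hat y_ty_t\Big]\ \le\ \frac{R_{\W}(T)}{\gamma}+\frac{T}{2\gamma\sqrt N}.
\]
\end{theorem}

In each round the booster queries and updates every weak learner once, and does $O(N)$ further arithmetic operations and coin tosses. For a fixed input sequence, $h$ can be taken to be the best expert in hindsight. Section~\ref{sec:hindsight} obtains that benchmark for adaptive adversaries too, by the reduction invoked in \cite{bchm20}.

\paragraph{A Hybrid Argument for Boosting.}
Imagine $N$ independent voters, each of whom is right with probability $\frac{1+\gamma}{2}$. Their total margin is about $\gamma N\pm\sqrt N$, so a vote that becomes certain at margin $\gamma N$ is almost always right. Now replace these imaginary voters by the weak learners, one at a time. The effect of the $i$th replacement is the change in the $i$th vote, multiplied by a weight that is determined by the \emph{other} votes. The booster can therefore use that weight to train the $i$th learner. The weak learning guarantee then shows that each replacement costs at most a $1/N$ share of the expert's loss and of $R_{\W}(T)/\gamma$.

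\subsection{Related Work}

The proof in \cite{bchm20} bounds the losses of an online convex optimizer from above and from below. The upper bound combines the regret theorem for online gradient descent \cite{zinkevich03} with a case analysis that selects a comparator. Raman and Tewari \cite{rt22} extend this reduction to many classes. Hazan and Singh \cite{hs21} obtain the same rate for general convex losses, by a Frank--Wolfe recursion on a smoothed extension of the loss. The recent booster of Noarov and Roth \cite{nr26} needs only one learner, but that learner must satisfy a regret bound without the factor $\gamma$.

The closest precursor of our argument is boost-by-majority \cite{freund95}, in the online form due to Beygelzimer, Kale and Luo \cite[Section~3.1]{bkl15}. Averaged over our coins, Lemma~\ref{lem:hybrid} is the telescoping step of their realizable analysis, with a clipped linear function in place of the majority threshold. Tossing the coins instead of computing the average is known as random playout \cite{cs11,rss12}, and replacing summands one at a time goes back to Lindeberg \cite{lindeberg22}. Training on randomly relabeled examples is due to Kalai and Kanade \cite{kk09} (see also Feldman \cite{feldman09}). The clipped vote, and the way we pay for rounds on which the expert errs, are taken from \cite{bchm20}. Our contribution is the observation that boost-by-majority weights, computed for the clipped vote and used for relabeling, already solve the agnostic problem.

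\subsection{Organization}
Section~\ref{sec:online} contains the algorithm and the whole proof of Theorem~\ref{thm:main}, and uses no outside results. Section~\ref{sec:hindsight} treats the best expert in hindsight for adaptive adversaries.

\section{Agnostic Online Boosting}\label{sec:online}

We describe the booster and bound its regret in Subsection~\ref{sec:alg}, and deduce Theorem~\ref{thm:main} in Subsection~\ref{sec:proof}. We assume throughout that $\gamma\le1$.\footnote{If $\gamma>1$, feed $\W_1$ the true examples and predict a random sign with mean $\W_1(x_t)/\gamma$. By Definition~\ref{def:awol}, the regret is at most $R_{\W}(T)/\gamma$.}

\subsection{Online Agnostic Boosting with Hybrid Votes}\label{sec:alg}

For $m\in[-1,1]$, let $\Coin(m)$ denote a random sign with mean $m$, drawn with fresh randomness. Let
\[
\varphi(s)=\max\{-\gamma N,\ \min\{s,\gamma N\}\}
\]
be the function that clips $s$ to $[-\gamma N,\gamma N]$. It is odd, non-decreasing and $1$-Lipschitz. In particular, the weights $p_t^i$ in Algorithm~\ref{alg:boost} lie in $[0,1]$.

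\begin{algorithm}[H]
\caption{Online Agnostic Boosting with Hybrid Votes}\label{alg:boost}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t$ and predict $\hat y_t\sim\Coin\big(\frac{1}{\gamma N}\,\varphi\big(\sum_{i=1}^N\W_i(x_t)\big)\big)$.
\STATE Receive $y_t$. For all $i$, set $v_t^i=\W_i(x_t)y_t$ and draw $\xi_t^i\sim\Coin(\gamma)$.
\FOR{$i=1,\ldots,N$}
\STATE Set $a_t^i=\sum_{j<i}v_t^j+\sum_{j>i}\xi_t^j$ \ and \ $p_t^i=\frac12\big(\varphi(a_t^i+1)-\varphi(a_t^i-1)\big)$.
\STATE Update $\W_i$ with $(x_t,y_t^i)$, where $y_t^i\sim\Coin(p_t^iy_t)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $a_t^i$ is the margin of a hybrid vote, made of the learners before $i$ and the coins after $i$. Learner $i$ receives the true label if this vote is undecided ($|a_t^i|\le\gamma N-1$). It receives a uniformly random label if the vote is already settled ($|a_t^i|\ge\gamma N+1$).

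\begin{proposition}[Regret Bound]\label{prop:regret}
Let $Z$ be a sum of $N$ independent $\Coin(\gamma)$ variables. For every adaptive adversary and every $h\in\H$, Algorithm~\ref{alg:boost} satisfies
\[
\E\Big[\sum_{t=1}^T h(x_t)y_t-\sum_{t=1}^T\hat y_ty_t\Big]\ \le\ \frac{R_{\W}(T)}{\gamma}+T\cdot\frac{\E[\gamma N-\varphi(Z)]}{\gamma N}.
\]
\end{proposition}

\begin{proof}
We first compute the gain in round $t$. By line~2 and the oddness of $\varphi$, and then by Lemma~\ref{lem:hybrid} below,
\begin{equation}\label{eq:gain}
\gamma N\,\E[\hat y_ty_t]\ =\ \E\Big[\varphi\Big(\sum_{i=1}^Nv_t^i\Big)\Big]\ =\ \E[\varphi(Z)]+\sum_{i=1}^N\E\big[p_t^i(v_t^i-\gamma)\big].
\end{equation}
Here we replaced $\xi_t^i$ by its mean $\gamma$, since $\xi_t^i$ is independent of $p_t^i$.

Next, fix $i$. The label $y_t^i$ is computed without using $\W_i(x_t)$, so it could be drawn before $\W_i$ is queried in round $t$. Hence the rest of the system (the adversary, the booster and the other learners) is an adaptive adversary for $\W_i$, and Definition~\ref{def:awol} applies to the examples $(x_t,y_t^i)$. Given the example and all the votes and coins $\xi_t^j$ of round $t$, the label $y_t^i$ has mean $p_t^iy_t$. Writing $g_t=h(x_t)y_t$, the guarantee of $\W_i$ therefore reads
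\[
\sum_{t=1}^T\E[p_t^iv_t^i]\ \ge\ \gamma\sum_{t=1}^T\E[p_t^ig_t]-R_{\W}(T).
\]
Subtract $\gamma\sum_t\E[p_t^i]$ from both sides. Since $p_t^i\le1$ and $g_t\le1$, we have $p_t^i(g_t-1)\ge g_t-1$, and so
\begin{equation}\label{eq:weak}
\sum_{t=1}^T\E\big[p_t^i(v_t^i-\gamma)\big]\ \ge\ \gamma\sum_{t=1}^T\E[g_t]-\gamma T-R_{\W}(T).
\end{equation}

Summing \eqref{eq:gain} over $t$ and applying \eqref{eq:weak} for each $i$ gives
\[
\gamma N\sum_{t=1}^T\E[\hat y_ty_t]\ \ge\ T\,\E[\varphi(Z)]+\gamma N\sum_{t=1}^T\E[g_t]-\gamma NT-NR_{\W}(T).
\]
Divide by $\gamma N$ and rearrange.
\end{proof}

The identity used in \eqref{eq:gain} concerns a single round, so we drop the index $t$.

\begin{lemma}[Hybrid Identity]\label{lem:hybrid}
For any $v,\xi\in\{\pm1\}^N$, with $a^i$ and $p^i$ as in line~5 of Algorithm~\ref{alg:boost},
\[
\varphi\Big(\sum_{i=1}^Nv^i\Big)\ =\ \varphi\Big(\sum_{i=1}^N\xi^i\Big)+\sum_{i=1}^Np^i(v^i-\xi^i).
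\]
\end{lemma}

\begin{proof}
Replace $\xi^i$ by $v^i$ for $i=1,\ldots,N$ in turn. Step $i$ moves the sum from $a^i+\xi^i$ to $a^i+v^i$. The line through the values of $\varphi$ at the two points $a^i\pm1$ has slope $p^i$, so this step changes $\varphi$ by $p^i(v^i-\xi^i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The sum $Z$ has mean $\gamma N$ and variance $N(1-\gamma^2)$. Since $\varphi(Z)\ge\min\{Z,\gamma N\}$,
\[
\E[\gamma N-\varphi(Z)]\ \le\ \E\big[\max\{\gamma N-Z,\,0\}\big]\ =\ \frac12\,\E|Z-\gamma N|\ \le\ \frac12\sqrt{N(1-\gamma^2)}\ \le\ \frac{\sqrt N}{2}.
\]
Substituting this into Proposition~\ref{prop:regret} proves the theorem. \qed

\section{The Best Expert in Hindsight}\label{sec:hindsight}

Like Definition~\ref{def:awol}, Theorem~\ref{thm:main} fixes the expert outside the expectation. One may also ask for a maximum over $\H$ inside the expectation. For an oblivious adversary this follows by conditioning on the input sequence. For an adaptive one, \cite{bchm20} appeals to the standard reduction of \cite[Chapter~4]{cbl06}. We include it for completeness. It restarts the weak learners in every round, and so makes $O(NT^2)$ oracle calls in total.

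\begin{proposition}
Consider the learner that, in round $t$, runs the booster of Theorem~\ref{thm:main} from scratch, with fresh randomness, on $(x_1,y_1),\ldots,(x_{t-1},y_{t-1}),x_t$, and outputs its last prediction $\hat y_t$. For every adaptive adversary,
\[
\E\Big[\max_{h\in\H}\sum_{t=1}^T h(x_t)y_t-\sum_{t=1}^T\hat y_ty_t\Big]\ \le\ \frac{R_{\W}(T)}{\gamma}+\frac{T}{2\gamma\sqrt N}.
\]
\end{proposition}

\begin{proof}
Let $m_t$ be the mean of the booster's $t$th prediction on a fixed input. It is a deterministic function of $x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t$. By Theorem~\ref{thm:main}, the quantity $\max_{h}\sum_th(x_t)y_t-\sum_tm_ty_t$ obeys the stated bound on every fixed sequence, and hence on the realized one. The randomness of the $t$th run is independent of the first $t$ examples, so $\E[\hat y_ty_t]=\E[m_ty_t]$. Taking expectations finishes the proof.
\end{proof}

\section{Discussion}

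Online agnostic boosting follows from comparing the weak learners with $N$ biased coins. The term $R_{\W}(T)/\gamma$ is the price of exchanging the coins for the learners, and the term $T/(2\gamma\sqrt N)$ bounds the error of the coins themselves. Our booster predicts as in \cite{bchm20} but relabels differently, so the argument proves their theorem without analyzing their family of algorithms. It also relies on the votes being binary. It would be interesting to find an equally short argument in the multiclass and convex settings of \cite{rt22,hs21}.

\end{document}
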